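\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Minimum Trusted Data Rate for Fail-Safe Resilient Distributed State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
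Trusted components can stand in for redundancy when a network tracks a linear plant under Byzantine attack. We determine how many trusted bits per time-step this takes. The plant has bounded disturbances, and jointly detectable trusted sensors share a rate-limited broadcast channel that cannot be tampered with. The $\eta$-th moment of the error must stay bounded under every anticipated attack. Under any other attack, a node may raise an alarm in place of an estimate. Suppose that deleting an anticipated set of attackers leaves every node reachable from every trusted node, and that some untrusted node has no sensor and no trusted neighbor. We prove that the critical rate for randomized protocols is
\[
\min_{\mu\geq1}\Big\{\sum_{|\lambda|>\mu}\log_2|\lambda|+2\eta\log_2\mu\Big\},
\]
where $\lambda$ ranges over the eigenvalues of the plant. For mean-square error and an unstable plant, this is at most four times the logarithm of the spectral radius, whatever the dimension. A public source of randomness replaces $2\eta$ by $\eta$, while deterministic protocols need the full rate of the classical data-rate theorem. The lower bounds hold for all causal protocols, with unlimited two-way communication over the untrusted network.
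\end{abstract}

\section{Introduction}
In distributed state estimation, each node of a network sees a part of a dynamical process and exchanges messages with its neighbors in order to track all of it \cite{martins,mitraTAC}. When some nodes are Byzantine, connectivity alone is no longer enough. A node that receives two conflicting reports has to decide between them, and so tolerating $f$ liars calls for $2f+1$ disjoint routes where $f+1$ would survive $f$ crashes \cite{dolev,mitra_auto}. Mitra, Ghawash, Sundaram and Abbas \cite{source} showed that this redundancy can be traded for two other resources. One is diversity: nodes come in several types, or colors, and an attack is confined to one color. The other, studied for consensus in \cite{abbas}, is trust: some nodes are hardened so that they cannot be compromised. Of the three resources, only trust keeps its value when the attack is larger than the designer expected.

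In \cite{source}, trust is counted in nodes, and a trusted node hands its neighbors complete real-valued estimates. Protected communication, however, is often scarce, which has motivated schemes that authenticate measurements only occasionally \cite{pajic}. If the hardened part of a network has to carry the state of a plant with system matrix $\bA$, then the data-rate theorem \cite{tatikonda,nair} requires it to carry
\begin{equation}
h(\bA)=\sum_{|\lambda|>1}\log_2|\lambda|
\label{eqn:entropy}
\end{equation}
bits per step. This grows with the number of unstable modes. Yet the untrusted nodes can deliver the same data, and what is missing is only the assurance that it is genuine. This leads to the question of this paper: \textit{How many of the bits have to be trusted?}

Two lines of earlier work bear on it. In cryptography, a short authentic message can single out the true item in a list \cite{guruswami}, and a public channel makes $f+1$ routes sufficient for transmitting a message with small error probability \cite{franklin}. Naor, Segev and Smith \cite{naor} proved that authenticating one long message with forgery probability $\epsilon$ takes about $2\log(1/\epsilon)$ authentic bits, in the spirit of the square-root bound of \cite{gms}. Streams can be authenticated with tree codes when a secret key is shared \cite{fgos}. In control, Sahai and Mitter \cite{sahai} showed that a bounded $\eta$-th moment requires errors of age $d$ to have probability of order $|\lambda|^{-\eta d}$. Information-theoretic limits have also been derived for estimation in the presence of an eavesdropper \cite{wiese}, and for hypothesis testing with authenticated Byzantine nodes \cite{mallick}.

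These results do not determine the trusted rate. A plant produces an unending stream, a lie can start at any moment, and the harm it does depends on which modes it affects. A protocol could also try to use the same trusted bits both to describe some modes and to check others. We therefore address the following questions.
\begin{itemize}
\item Can a network that is only redundant enough to survive crashes be made Byzantine-resilient with a trusted rate that does not grow with the dimension of the plant?
\item What is the smallest such rate, over all protocols?
\end{itemize}

\textbf{Contributions}: In Section~\ref{sec:model}, we formulate a \emph{fail-safe} estimation problem for a plant with bounded disturbances. Nodes must track the state under every anticipated attack, and must not be silently misled by any other attack. The anticipated attacks form an arbitrary family, which covers the $f$-local and mono-chromatic models of \cite{source}.

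In Section~\ref{sec:suff}, we state the exact critical rate (Theorem~\ref{thm:main}). It applies when the trusted sensors are jointly detectable, the network survives the deletion of any anticipated set of attackers, and some untrusted node has neither a sensor nor a trusted neighbor. We then give a protocol that approaches this rate. It transmits the fastest modes over the trusted channel and checks all other modes with a single short fingerprint, even when they are measured at different nodes.

In Section~\ref{sec:nec}, we prove the matching lower bound. The main new tool is an entropy argument over many time scales, which shows that the bits that describe fast modes and the bits that check slow modes must be paid for separately. Finally, we drop the fail-safe requirement. For networks with a sensorless sink whose neighbors are covered by two anticipated attacks, we show that this saves at most a factor of two, and that it saves nothing for deterministic protocols or when public randomness is available.

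\section{Notation, Models, and Problem Formulation}
\label{sec:model}
\textbf{Notation:} The network is a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ on $N$ nodes, and $\mathcal{N}_i$ is the set of in-neighbors of node $i$. We write $\Vert\cdot\Vert$ for the maximum norm and its induced matrix norm, and $\lfloor\cdot\rfloor$ acts entrywise. Logarithms are in base $2$. Sums over eigenvalues count algebraic multiplicity, and an eigenvalue is unstable if $|\lambda|\geq1$. Mutual information and relative entropy are denoted by $I(\cdot\,;\cdot)$ and $D(\cdot\Vert\cdot)$. For probability laws $\pi,P$ and a function $G\geq0$, Jensen's inequality gives
\begin{equation}
\E_\pi\log G\leq D(\pi\Vert P)+\log\E_P G.
\label{eqn:DV}
\end{equation}

\textbf{Plant and Observation Model:} The state $\bx[k]\in\mathbb{R}^n$ and the measurement of node $i$ obey
\begin{equation}
\bx[k+1]=\bA\bx[k]+\bw[k],\quad \mathbf{y}_i[k]=\bC_i\bx[k]+\mathbf{v}_i[k].
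\label{eqn:plant}
\end{equation}
The vectors $\bx[0]$, $\bw[k]$ and $\mathbf{v}_i[k]$, which we call the \emph{noise}, are arbitrary subject to having norm at most $1$. The real matrix $\bA$ is arbitrary.

\textbf{Communication Model:} At step $k$, each node takes its measurement and announces either an estimate $\hat{\bx}_i[k]$ or an \emph{alarm}. It also sends a finite string, of any length, on each outgoing edge. These actions may depend on its measurements so far and on everything it received before step $k$. A protocol may be designed with full knowledge of the models in this section.

We consider three classes of protocols. A \emph{deterministic} protocol uses no randomness. In a \emph{private-coin} protocol, each node may draw its own random bits at each step. A \emph{public-coin} protocol also has a beacon, which shows the same fresh random string to everyone at the start of each step.

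\textbf{Trust Model:} The nodes in a non-empty set $\cT\subseteq\mathcal{V}$ are never compromised. They share a \emph{trusted channel} of rate $R$. At step $k$, it carries $\lfloor R(k+1)\rfloor-\lfloor Rk\rfloor$ bits, each written by a trusted node that is fixed in advance. Every node receives these bits unaltered. One may think of a hardened backbone of small capacity that reaches the whole network.

\textbf{Adversary Model:} A set $\cA\subseteq\mathcal{V}\setminus\cT$ of nodes is Byzantine, and the others are \emph{regular}. The Byzantine nodes collude and send arbitrary messages. They have unlimited computing power and know the protocol and the entire noise sequence. They also see everything that has happened in the network, including the random bits already drawn, so secret keys are of no use. They do not know the random bits of later steps.

The designer specifies a family $\fA$ of \emph{anticipated} sets $\cA\subseteq\mathcal{V}\setminus\cT$, with $\emptyset\in\fA$. Examples are the sets of at most $f$ untrusted nodes, the $f$-local ones, and the mono-chromatic ones.

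\begin{problem}
\label{prob:main}
\textbf{(Fail-Safe Resilient Estimation)} Given $\eta>0$, find a protocol and a constant $C$ such that the following hold for every noise sequence, every set $\cA\subseteq\mathcal{V}\setminus\cT$, every strategy of the nodes in $\cA$, every regular node $i$, and every step $k$.
\begin{enumerate}
\item[(i)] \textbf{Safety}:
\[
\E\big[\Vert\hat{\bx}_i[k]-\bx[k]\Vert^\eta\,\mathbf{1}\{\text{no alarm at $i$ at step $k$}\}\big]\leq C.
\]
\item[(ii)] \textbf{Availability}: If $\cA\in\fA$, then almost surely node $i$ raises no alarm.
\end{enumerate}
\end{problem}

The \emph{critical rate} for a class of protocols is the infimum of the rates $R$ at which some protocol in that class solves the problem.

\section{Resilient Estimation with a Rate-Limited Trusted Channel}
\label{sec:suff}
\subsection{Characterizing the Critical Rate}
We use one assumption on the measurements and one on the graph.

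\begin{assumption}
\label{ass:det}
The pair $(\bA,\bC_{\cT})$ is detectable, where $\bC_{\cT}$ stacks the matrices $\bC_u$, $u\in\cT$.
\end{assumption}

\begin{assumption}
\label{ass:graph}
For each $\cA\in\fA$, once $\cA$ is deleted from $\mathcal{G}$, every trusted node has a path to every remaining node.
\end{assumption}

Assumption~\ref{ass:det} reflects the fact that safety must hold even when all untrusted measurements are forged. No single trusted node has to detect the plant. Assumption~\ref{ass:graph} asks only that the network survive the \emph{crash} of an anticipated set. Against $f$ attackers, $f+1$ disjoint paths are enough for it. Against a mono-chromatic adversary, it can be met with two colors, whereas the diversity condition in \cite{source} uses three.

\begin{definition}(\textbf{Exposed node})
A node $i\notin\cT$ is \emph{exposed} if $\bC_i=\mathbf{0}$ and none of its in-neighbors or out-neighbors is trusted.
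\end{definition}

\begin{definition}(\textbf{Entropy of order $s$})
For $s>0$, let
\begin{equation}
h_s(\bA)=\min_{\mu\geq1}\Big\{\sum_{|\lambda|>\mu}\log|\lambda|+s\log\mu\Big\},
\label{eqn:hs}
\end{equation}
where $\lambda$ ranges over the eigenvalues of $\bA$.
\end{definition}

The minimum is attained at $\mu=1$ or at the modulus of an eigenvalue. Taking $\mu=1$ gives $h_s(\bA)\leq h(\bA)$, and equality holds for all large $s$. If the spectral radius is $\varrho\geq1$, then taking $\mu=\varrho$ gives $h_s(\bA)\leq s\log\varrho$, which does not involve $n$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:det} and \ref{ass:graph} hold, and suppose that $\mathcal{G}$ has an exposed node. The critical rate for Problem~\ref{prob:main} is
\begin{enumerate}
\item[(a)] $h(\bA)$ for deterministic protocols;
\item[(b)] $h_{2\eta}(\bA)$ for private-coin protocols;
\item[(c)] $h_{\eta}(\bA)$ for public-coin protocols.
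\end{enumerate}
\end{theorem}

The upper and lower bounds are Theorems~\ref{thm:suff} and \ref{thm:nec} below.

\begin{example}
\label{ex:diamond}
Node $1$ is trusted and measures the whole state. It transmits to relays $2$ and $3$, which have different colors and transmit to a sensorless node $4$. Let $\fA=\{\emptyset,\{2\},\{3\}\}$. Node $4$ meets none of the redundancy, diversity or trust conditions of \cite{source}. Suppose that $\bA$ has one eigenvalue of modulus $32$ and one hundred of modulus $2$, and let $\eta=2$. The three critical rates are $105$, $9$ and $7$ bits per step. Adding more modes of modulus $2$ raises only the first.
\end{example}

\subsection{Protocol and Analysis}
We first divide the unstable part of the state among the trusted nodes.

\begin{lemma}
\label{lem:coord}
Under Assumption~\ref{ass:det}, there are real coordinates in which $\bA=\mathrm{diag}(\bA_1,\ldots,\bA_p,\bA_0)$ and the following hold. The matrix $\bA_0$ is Schur stable. For $j\geq1$, all eigenvalues of $\bA_j$ have the same modulus $\Lambda_j\geq1$. Each coordinate of the first $p$ blocks has an \emph{owner} in $\cT$, which can compute it at every step $k\geq n$ with uniformly bounded error.
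\end{lemma}
\begin{proof}
Split the space of real row vectors into the spectral subspaces $E_1,\ldots,E_p,E_0$ of the map $\mathbf{f}\mapsto\mathbf{f}\bA$, with one subspace for each unstable modulus and $E_0$ for the stable eigenvalues. The row space $\mathcal{O}_u$ of the observability matrix of $(\bA,\bC_u)$ is invariant under this map. It is therefore the direct sum of the spaces $\mathcal{O}_u\cap E_j$. By detectability, $\sum_{u\in\cT}\mathcal{O}_u$ contains $E_j$ for $j\geq1$. Hence $E_j$ has a basis in which each vector lies in some $\mathcal{O}_u$. Use these bases, and any basis of $E_0$, as coordinates.

If $\mathbf{f}\in\mathcal{O}_u$, then $\mathbf{f}\bA^{n-1}\in\mathcal{O}_u$. Thus $\mathbf{f}\bx[k]$ is a fixed linear function of $\mathbf{y}_u[k-n+1],\ldots,\mathbf{y}_u[k]$ plus a bounded noise term.
\end{proof}

A fingerprint of fixed length cannot check an ever-growing history directly. We use a tree code \cite{schulman} to make an old discrepancy reappear in almost every later symbol. The following linear version is known (see \cite{sukhavasi}), and we include its short proof.

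\begin{lemma}
\label{lem:tree}
Let $\mathbb{F}_q$ be a finite field, $\epsilon\in(0,1)$ and $r=\lceil4/\epsilon\rceil$. There are vectors $G_0,G_1,\ldots\in\mathbb{F}_q^r$ for which the encoding $c_b=\sum_{j=1}^{b}G_{b-j}e_j$ of sequences $e_1,e_2,\ldots\in\mathbb{F}_q$ has the following property. If two sequences first differ at position $b_0$, then for every $a\geq1$, their encodings agree in at most $\epsilon a$ of the positions $b_0,\ldots,b_0+a-1$.
\end{lemma}
\begin{proof}
Choose the $G_j$ independently and uniformly. By linearity and time-invariance, it suffices to consider inputs of length $a$ whose first symbol is non-zero. For each of them, the $a$ outputs are independent and uniform. More than $\epsilon a$ of these vanish with probability at most $2^aq^{-4a}$. A union bound gives total failure probability at most $\sum_{a\geq1}(2q^{-3})^a\leq1/3$.
\end{proof}

\textbf{Quantization}: Fix $\mu$ attaining the minimum in \eqref{eqn:hs}, with $s=2\eta$ for private coins and $s=\eta$ for public coins. Call block $j\geq1$ \emph{fast} if $\Lambda_j>\mu$, and \emph{slow} otherwise. Fix a small $\epsilon>0$ and a large integer $\tau\geq2N+n$. \emph{Period} $b$ consists of the steps $b\tau,\ldots,(b+1)\tau-1$.

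At step $b\tau$, $b\geq1$, each owner rounds the values of its coordinates to integers. This defines integer vectors $\bz_j[b]$, and we put $\bz_j[0]=\mathbf{0}$. The distance from $\bz_j[b]$ to block $j$ of $\bx[b\tau]$ is bounded independently of $\tau$ and $b$. Since $\Vert\bA_j^k\Vert=O(k^{n-1}\Lambda_j^k)$, we have
\begin{equation}
\big\Vert\bz_j[b]-\lfloor\bA_j^\tau\bz_j[b-1]\rfloor\big\Vert\leq\beta_j\triangleq\lceil c\,\tau^n\Lambda_j^\tau\rceil
\label{eqn:innov}
\end{equation}
for a constant $c$ that does not depend on $\tau$.

Let $\bz[b]$ stack the slow vectors $\bz_j[b]$, let $\bF$ be the block-diagonal matrix of the slow $\bA_j^\tau$, and let $\beta$ be the largest slow $\beta_j$. If there is no slow block, Steps 2--5 below are omitted. A \emph{track} is an integer sequence $\boldsymbol{\zeta}[b]$, with $\boldsymbol{\zeta}[0]=\mathbf{0}$, whose \emph{increments} $\boldsymbol{\zeta}[b]-\lfloor\bF\boldsymbol{\zeta}[b-1]\rfloor$ have norm at most $\beta$. By \eqref{eqn:innov}, $\bz$ is a track. A \emph{table} is a list of tracks, one for each $\cA\in\fA$.

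Set
\begin{equation}
t=\Big\lceil\frac{\tau(\eta\log\mu+\epsilon)}{1-\epsilon}\Big\rceil.
\label{eqn:t}
\end{equation}
The increment of a table takes at most $(2\beta+1)^{n|\fA|}=2^{O(\tau)}$ values. We can thus identify it with an element of $\mathbb{F}_q$, where $q=2^{gt}$ and the integer $g$ does not depend on $\tau$. Encode the increments of a table by Lemma~\ref{lem:tree}, and read the $b$-th code symbol as a polynomial of degree less than $gr$ over $\mathbb{F}_{2^t}$. We call it the $b$-th \emph{polynomial} of the table.

One trusted node serves as the \emph{leader}. For each $b\geq1$, the protocol performs the following steps.
\begin{itemize}
\item[1)] \emph{Fast modes.} In period $b+1$, the owner of each coordinate of a fast $\bz_j[b]$ writes its residue modulo $2\beta_j+1$ on the trusted channel. By \eqref{eqn:innov} and induction, every node recovers $\bz_j[b]$.

\item[2)] \emph{Collection.} In period $b$, for each $\cA\in\fA$, the owners send their coordinates of $\bz[b]$ to the leader along fixed paths that avoid $\cA$. The leader appends the received vector to track $\cA$ of its table $\bZ$. If that would not give a valid increment, it uses the increment zero.

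\item[3)] \emph{Distribution.} Still in period $b$, for each $\cA\in\fA$ and each $i\notin\cA$, the leader sends the increment of its whole table to $i$ along a fixed path that avoids $\cA$. From each such path, node $i$ builds a \emph{copy} of the table, again replacing invalid increments by zero.

\item[4)] \emph{Fingerprint.} At the start of period $b+1$, the leader draws a uniform $\xi_b\in\mathbb{F}_{2^t}$. It writes $\xi_b$ and the value of its $b$-th polynomial at $\xi_b$ on the trusted channel. With public coins, $\xi_b$ is taken from the beacon and is not written. A copy is \emph{alive at $b$} if its polynomials take the written values at $\xi_1,\ldots,\xi_b$, respectively.

\item[5)] \emph{Endorsement.} In period $b+2$, each $u\in\cT$ writes one bit for each $\cA\in\fA$. It endorses $\cA$ if it holds a copy, alive at $b$, whose track $\cA$ at index $b$ agrees with $\bz[b]$ on all coordinates that $u$ owns.

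\item[6)] \emph{Estimation.} In period $b+3$, node $i$ picks a set $\cA$ endorsed by all trusted nodes and one of its own copies that is alive at $b$. If it cannot, it raises an alarm. Otherwise, it forms a vector from the decoded fast blocks, entry $b$ of track $\cA$ in that copy, and a zero stable block. It multiplies this vector by $\bA^{k-b\tau}$ to obtain $\hat{\bx}_i[k]$.
\end{itemize}
Before period $4$, all estimates are zero. The paths in Steps 2 and 3 exist by Assumption~\ref{ass:graph}. The leader never has to learn which of its tracks is the true one, because the fingerprint covers all of them and the owners identify the good ones.

\begin{theorem}
\label{thm:suff}
Under Assumptions~\ref{ass:det} and \ref{ass:graph}, Problem~\ref{prob:main} is solvable by a deterministic protocol if $R>h(\bA)$, by a private-coin protocol if $R>h_{2\eta}(\bA)$, and by a public-coin protocol if $R>h_\eta(\bA)$.
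\end{theorem}
\begin{proof}
\emph{Rate.} With private coins, each period uses at most
\[
\tau\sum_{|\lambda|>\mu}\log|\lambda|+O(\log\tau)+2t+|\cT||\fA|
\]
trusted bits. By \eqref{eqn:t}, this is below the available $R\tau-1$ once $\epsilon$ is small and $\tau$ is large. With public coins, $2t$ is replaced by $t$. For a deterministic protocol, treat every unstable block as fast. This uses $\tau h(\bA)+O(\log\tau)$ bits per period and gives bounded errors without alarms. It remains to analyze the randomized protocols.

\emph{Availability.} Suppose that the Byzantine set is $\cA\in\fA$. Track $\cA$ of the leader's table is then $\bz$, and at each regular node the copy received along the path avoiding $\cA$ is $\bZ$. This copy stays alive, and all trusted nodes endorse $\cA$. No regular node raises an alarm.

\emph{Safety.} Now let the Byzantine set be arbitrary. Fix $b$ and a copy $\bZ'$ held by a regular node. Suppose that the increments of $\bZ'$ and $\bZ$ first differ at index $b-a+1$, where $a\geq1$. Put $M=\max\{2,\Vert\bF\Vert\}$. In one period, the distance between two tables is multiplied by at most $M$ and then increased by at most $2\beta+1$. Hence
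\[
\Vert\bZ'[b]-\bZ[b]\Vert\leq(2\beta+1)M^a.
\]
By Lemma~\ref{lem:tree}, the two tables have different polynomials at no fewer than $(1-\epsilon)a$ indices up to $b$. Both $j$-th polynomials are fixed by the end of period $j$, before $\xi_j$ is drawn. When they differ, they agree at $\xi_j$ with conditional probability at most $\gamma\triangleq gr2^{-t}$, and $\gamma<1$ for large $\tau$. To be alive at $b$, the copy must pass the first $\lceil(1-\epsilon)a\rceil$ such tests. This has probability at most $\gamma^{(1-\epsilon)a}$.

Since $\log M\leq\tau\log\mu+O(\log\tau)$, equation \eqref{eqn:t} gives $M^\eta\gamma^{1-\epsilon}\leq2^{-\epsilon\tau+O(\log\tau)}\leq1/2$ for large $\tau$. Summing over $a$,
\begin{equation}
\E\big[\Vert\bZ'[b]-\bZ[b]\Vert^\eta\,\mathbf{1}\{\bZ'\text{ alive at }b\}\big]\leq(2\beta+1)^\eta.
\label{eqn:copy}
\end{equation}
Let $Y_b$ be the largest value of $\Vert\bZ'[b]-\bZ[b]\Vert$ over the copies at regular nodes that are alive at $b$. By \eqref{eqn:copy}, $\E Y_b^\eta\leq N|\fA|(2\beta+1)^\eta$.

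Suppose that node $i$ uses track $\cA$ in Step 6, and consider any slow coordinate. Its owner endorsed $\cA$, so it holds an alive copy in which this coordinate of track $\cA$ is correct. That copy and the one used by $i$ are both within $Y_b$ of $\bZ[b]$. The vector used by $i$ is therefore within $2Y_b$ of $\bz[b]$. It is propagated for fewer than $4\tau$ steps, so the estimation error is at most a constant times $1+Y_b$.
\end{proof}

\begin{remark}
The protocol uses only a finite rate on the untrusted edges. We make no claim about its computational cost. The code of Lemma~\ref{lem:tree} is not explicit, and the tables have $|\fA|$ tracks. The period $\tau$ and the constant $C$ grow as $R$ approaches the critical rate.
\end{remark}

\section{On the Necessity of the Trusted Rate}
\label{sec:nec}
To prove the lower bounds, we compare two executions that have the same past and the same trusted bits. We first show that a low rate forces such executions to drift apart. We then show how an adversary can pass off one of them as the other.

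\subsection{On Executions That Share Their Trusted Bits}
Fix a protocol of rate $R$ and a node $i\notin\cT$ with $\bC_i=\mathbf{0}$. We may assume that its estimates are integer vectors, since rounding changes only the constant $C$. Set $\bx[0]$ and all measurement noise to zero, and let the $\bw[k]$ be independent and uniform on $[-1,1]^n$. An error bound that holds for every noise sequence also holds on average over this choice.

The \emph{transcript} at step $k$ is $\sigma_k=(U_k,T_k,O_k)$. Here $U_k$ lists the messages sent to $i$, $T_k$ lists the trusted bits, and $O_k$ consists of the announcement and the messages of $i$. All of these take countably many values. Let $\sB$ denote the beacon sequence, which is trivial unless there are public coins.

Regard node $i$ as one party, and all other nodes as a second party. Given the noise and the beacon, the values of the two parties' random bits that are consistent with a transcript form a product set. The probability of a transcript without attack is therefore
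\begin{equation}
\prod_k\phi(U_k,T_k\,|\,\sigma_{<k},\bw)\;\psi(O_k\,|\,\sigma_{<k}).
\label{eqn:kernels}
\end{equation}
The kernels $\phi$ and $\psi$ at step $k$ may also depend on the beacon up to step $k$, and $\phi$ depends only on disturbances before step $k$. For the same reason, each party still follows its kernel, applied to the transcript that it sees, when its incoming messages are generated from the noise, the visible symbols and independent randomness.

\textbf{Construction of a fork}: Fix a horizon $K$ and a time $J<K$. Put $T=(T_0,\ldots,T_{K-1})$, and let the \emph{history} $\sH$ consist of the disturbances, transcripts and beacon symbols before step $J$. Draw $(\sH,\sB,T)$ from an execution without attack. Given these, draw two conditionally independent copies of the disturbances and transcripts of steps $J,\ldots,K-1$. We mark the second copy with primes. Each copy is distributed as an execution without attack, the pair is exchangeable, and both have the same trusted bits.

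For $1\leq d<K-J$, let $W$ and $\Sigma$ be the disturbances and transcripts of steps $J,\ldots,J+d$, and put
\[
\Delta(d)=\bx[J+d]-\bx'[J+d].
\]
Let $\pi$ be the law of $(\sH,\sB,W,W',\Sigma,\Sigma')$. Define a second law $Q$ for the same variables as follows. Draw $(\sH,W,W')$ as under $\pi$, and draw the remaining beacon symbols independently. Then generate $\Sigma$ and $\Sigma'$ independently from \eqref{eqn:kernels}, using $W$ and $W'$, respectively. Under $Q$, the trusted bits of the two copies need not agree.

\begin{lemma}
\label{lem:fork}
Let $s>0$. Suppose that there is a constant $c$ such that, for all $K$, $J$ and $d$,
\begin{equation}
s\,\E_\pi\log(1+\Vert\Delta(d)\Vert)\leq D(\pi\Vert Q)+c.
\label{eqn:hyp}
\end{equation}
Then $R\geq h_s(\bA)$.
\end{lemma}
\begin{proof}
Let $\Lambda_1>\cdots>\Lambda_p$ now denote the distinct eigenvalue moduli that exceed $1$. We may assume $p\geq1$. Put $\Lambda_{p+1}=1$ and $m_j=\sum_{|\lambda|>\Lambda_j}\log|\lambda|$. By \eqref{eqn:hs},
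\begin{equation}
m_j+s\log\Lambda_j\geq h_s(\bA),\qquad j=1,\ldots,p+1.
\label{eqn:each}
\end{equation}
Fix $\epsilon\in(0,1)$ and a large integer $d_0$. Define the scales $d_\ell=d_0\lceil1/\epsilon\rceil^\ell$ for $\ell\leq L\triangleq\lceil n/\epsilon\rceil$. Let $J$ be uniform on $\{0,\ldots,K_0-1\}$, and let $K=K_0+d_L$, with $K_0$ so large that $RK\leq(R+\epsilon)K_0$. Below, all expectations and information quantities are also averaged over $J$. Terms written $O(1)$ do not depend on $d_0$ or $K_0$.

\textbf{Step 1: The information budget.} Fix $d\leq d_L$. Let $Q_0$ be defined like $Q$, except that $W$ and $W'$ are independent and uniform given $\sH$. The density of $Q$ with respect to $Q_0$ depends only on $(\sH,W,W')$, and the $\pi$-expectation of its logarithm is $I(W;W'|\sH)$. Thus
\begin{align*}
I(W;W'|\sH)+D(\pi\Vert Q)&=D(\pi\Vert Q_0)\\
&=I(W,\Sigma;W',\Sigma'\,|\,\sH,\sB)\\
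&\leq I(W,\Sigma;T\,|\,\sH,\sB).
\end{align*}
The inequality holds because the copies are independent given $(\sH,\sB,T)$.

Let $\omega_k=(\bw[k],\sigma_k)$ and $\iota_k=I(\omega_k;T\,|\,\omega_{<k},\sB)$. For a given $J$, the last expression equals $\sum_{k=J}^{J+d}\iota_k$ by the chain rule. Also $\sum_{k<K}\iota_k\leq RK$, since $T$ has at most $RK$ bits. Each $\iota_k$ occurs for at most $d+1$ values of $J$. Averaging over $J$ yields
\begin{equation}
I(W;W'|\sH)+D(\pi\Vert Q)\leq(d+1)(R+\epsilon).
\label{eqn:budget}
\end{equation}

\textbf{Step 2: Choice of a scale.} For $j\leq p$, let $\Delta_j$ be the component of $\Delta$ in the real spectral subspace of modulus $\Lambda_j$. On this subspace, the inverse of $\bA$ has spectral radius $1/\Lambda_j$. There is thus a norm $|\cdot|_j$ in which $\bA$ expands every vector by at least $\Lambda_j^{1-\epsilon/2}$. Since the disturbances are bounded, there is a constant $\kappa\geq1$ such that
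\begin{equation}
|\Delta_j(d)|_j\geq\kappa\ \Longrightarrow\ |\Delta_j(d+1)|_j\geq\Lambda_j^{1-\epsilon}|\Delta_j(d)|_j.
\label{eqn:escape}
\end{equation}
Let the \emph{escape time} $\theta_j$ be the first $d\leq d_L$ with $|\Delta_j(d)|_j\geq\kappa$, or $\infty$ if there is none.

The fork does not depend on $d$, so the same escape times serve all scales. At most $n$ of the $L$ intervals $(d_{\ell-1},d_\ell]$ contain one. Some interval therefore contains one with probability at most $\epsilon$. Fix its right endpoint $d=d_\ell$. With probability at least $1-\epsilon$, each $\theta_j$ is either at most $\epsilon d$ or larger than $d$. Let $\nu$ be the smallest $j$ with $\theta_j\leq d$, and put $\nu=p+1$ if there is none.

\textbf{Step 3: Modes that have not escaped.} The index $\nu$ is a function of $(W,W')$. If $\nu=j$, then $(\Delta_1(d),\ldots,\Delta_{j-1}(d))$ lies in a fixed bounded set. Under $Q_0$, $\Delta(d)$ is the sum of $\bA^{d-1}\bw[J]$ and a vector independent of $\bw[J]$. The projection of $\bw[J]$ onto the first $j-1$ subspaces has a bounded density, and $\bA^{d-1}$ multiplies volumes there by $2^{(d-1)m_j}$. Hence $Q_0(\nu=j)=O(2^{-dm_j})$, and so $\E_{Q_0}2^{dm_\nu}=O(1)$. Applying \eqref{eqn:DV} to the laws of $(\sH,W,W')$ gives
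\begin{equation}
I(W;W'|\sH)\geq d\,\E_\pi m_\nu-O(1).
\label{eqn:fast}
\end{equation}

\textbf{Step 4: The fastest mode that has escaped.} On the event of probability at least $1-\epsilon$ from Step 2, \eqref{eqn:escape} gives
\[
\log(1+\Vert\Delta(d)\Vert)\geq(1-\epsilon)^2d\log\Lambda_\nu-O(1).
\]
This also holds when $\nu=p+1$. By \eqref{eqn:hyp},
\begin{equation}
D(\pi\Vert Q)\geq sd\,\big(\E_\pi\log\Lambda_\nu-3\epsilon\log\Lambda_1\big)-O(1).
\label{eqn:slow}
\end{equation}
Add \eqref{eqn:fast} and \eqref{eqn:slow}, and use \eqref{eqn:each} and \eqref{eqn:budget}. We obtain
\[
(d+1)(R+\epsilon)\geq d\,\big(h_s(\bA)-3s\epsilon\log\Lambda_1\big)-O(1).
\]
Since $d\geq d_0$, the claim follows by letting $d_0\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{On Attacks Against an Exposed Node}
We now derive \eqref{eqn:hyp} from safety. In the private-coin case, the adversary samples its messages from the conditional law of the fork. Related attacks underlie the square-root bounds for authentication \cite{naor} and for two-party protocols with full information \cite{ggl}.

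\begin{theorem}
\label{thm:nec}
Suppose that $\mathcal{G}$ has an exposed node and that a protocol of rate $R$ solves Problem~\ref{prob:main}. Then $R\geq h_\eta(\bA)$. If the protocol uses only private coins, then $R\geq h_{2\eta}(\bA)$. If it is deterministic, then $R\geq h(\bA)$.
\end{theorem}
\begin{proof}
Construct the fork around an exposed node $i$, and fix $K$, $J$ and $d$. Let $\hat{\bx}'$ be the estimate at step $J+d$ that is recorded in $\Sigma'$. Define
\[
G=\big(1+\Vert\hat{\bx}'-\bx[J+d]\Vert\big)^\eta
\]
if $\Sigma'$ records no alarm at that step and $\Sigma,\Sigma'$ have the same trusted bits. Put $G=0$ otherwise.

Under $\pi$, the trusted bits agree, and the primed copy is an execution without attack. It almost surely has no alarm, and $\E_\pi\Vert\hat{\bx}'-\bx'[J+d]\Vert^\eta\leq C$. The triangle inequality and Jensen's inequality give
\begin{equation}
\eta\,\E_\pi\log(1+\Vert\Delta(d)\Vert)\leq\E_\pi\log G+\log C',
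\label{eqn:tri}
\end{equation}
where $C'=2^\eta(1+C)$.

Both attacks below corrupt all in-neighbors and out-neighbors of $i$, which is possible because $i$ is exposed. These nodes follow the protocol before step $J$. The true disturbances from step $J$ on are $W$, which is uniform and independent of $\sH$. The adversary draws $W'$ from $\pi(\cdot\,|\,\sH,W)$.

At each subsequent step, the corrupted nodes run the protocol with two changes. They compute the messages $U_k$, but deliver forged messages $U'_k$ to $i$. They also discard the actual response $O'_k$ of $i$, and proceed as if it had been a forged $O_k$. The trusted bits cannot be changed, so $T'_k=T_k$. Thus node $i$ sees $\Sigma'$, while the rest of the network sees $\Sigma$. If $P$ is the law produced by any such attack, safety implies
\begin{equation}
\E_PG\leq C'.
\label{eqn:safe}
\end{equation}
Whenever a conditional law used below is undefined, the adversary chooses an arbitrary fixed value.

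\textbf{Case 1: Public coins.} The adversary draws $U'_k$ from the marginal of $\phi(\cdot\,|\,\sigma'_{<k},\bw')$, and $O_k$ from $\psi(\cdot\,|\,\sigma_{<k})$. Consider a pair of transcripts with equal trusted bits. Given $(\sH,\sB,W,W')$, its probability under $Q$ equals its probability under $P$ multiplied by the conditional probabilities of the symbols $T'_k$ in the primed copy. These factors are at most $1$, so $\E_QG\leq\E_PG\leq C'$. By \eqref{eqn:DV} and \eqref{eqn:tri}, condition \eqref{eqn:hyp} holds with $s=\eta$.

\textbf{Case 2: Private coins.} List the symbols of $\Sigma$ as $X_1,X_2,\ldots$, in the order $U_J,T_J,O_J,U_{J+1},\ldots$, and do the same for $\Sigma'$. Put
\[
\mathcal{F}_l=(\sH,W,W',X_{<l},X'_{<l}).
\]
Let $p_l$ be the law of $X_l$ given $(\sH,W,X_{<l})$ prescribed by \eqref{eqn:kernels}, and let $p'_l$ be its primed counterpart. Since the fork is exchangeable,
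\[
\delta_l\triangleq\E_\pi D\big(\pi(X_l|\mathcal{F}_l)\,\Vert\,p_l\big)=\E_\pi D\big(\pi(X'_l|\mathcal{F}_l)\,\Vert\,p'_l\big).
\]
Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. The chain rule therefore gives
\begin{align}
D(\pi\Vert Q)&=\sum_l\E_\pi D\big(\pi(X_l,X'_l|\mathcal{F}_l)\,\Vert\,p_l\otimes p'_l\big)\notag\\
&\geq2\sum_l\delta_l.
\label{eqn:two}
\end{align}

In the attack, exactly one member of each pair $(X_l,X'_l)$ is generated by the protocol: $U_k$, $T_k$ or $O'_k$. Given $\mathcal{F}_l$, it has law $p_l$ in the first two cases and $p'_l$ in the third. Let the adversary draw the other member from its conditional law under $\pi$, given $\mathcal{F}_l$ and the generated member. For the trusted bits, this law sets $T'_k=T_k$, which is what the channel does anyway.

The variables $(\sH,W,W')$ have the same law under $P$ and $\pi$, and the adversary's draws contribute nothing to $D(\pi\Vert P)$. By the chain rule and \eqref{eqn:two},
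\[
D(\pi\Vert P)=\sum_l\delta_l\leq\tfrac12D(\pi\Vert Q).
\]
Combining \eqref{eqn:DV}, \eqref{eqn:tri} and \eqref{eqn:safe},
\begin{equation}
\eta\,\E_\pi\log(1+\Vert\Delta(d)\Vert)\leq\sum_l\delta_l+2\log C'.
\label{eqn:priv}
\end{equation}
Hence \eqref{eqn:hyp} holds with $s=2\eta$.

\textbf{Case 3: No coins.} Each $p_l$ is now a point mass, and under $\pi$ the symbol $X_l$ equals that point almost surely. Thus every $\delta_l$ is zero. By \eqref{eqn:priv}, condition \eqref{eqn:hyp} holds for every $s$, with $c$ depending on $s$.

Lemma~\ref{lem:fork} completes each case. In the last one, we use that $h_s(\bA)=h(\bA)$ for large $s$.
\end{proof}

Theorems~\ref{thm:suff} and \ref{thm:nec} together prove Theorem~\ref{thm:main}.

\begin{remark}
\textbf{(Nodes with Sensors)}: Suppose that $i\notin\cT$ has no trusted in-neighbor or out-neighbor, but $\bC_i\neq\mathbf{0}$. Draw the disturbances from a small cube in the unobservable subspace of $(\bA,\bC_i)$. Node $i$ then measures only zeros. The same proof gives the bounds of Theorem~\ref{thm:nec}, with $\bA$ replaced by its restriction to that subspace.
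\end{remark}

\subsection{On Estimation Without Alarms}
The attacks above may lie outside $\fA$. One may wonder whether the trusted rate is needed only because of them. To examine this, we consider the counterpart of the problem in \cite{source}, where only anticipated attacks occur.

\begin{problem}
\label{prob:plain}
\textbf{(Resilient Estimation)} Find a protocol without alarms that satisfies condition (i) of Problem~\ref{prob:main} for all $\cA\in\fA$.
\end{problem}

\begin{theorem}
\label{thm:plain}
Let Assumptions~\ref{ass:det} and \ref{ass:graph} hold. Suppose that some node $i\notin\cT$ has $\bC_i=\mathbf{0}$ and no out-neighbors, and that $\mathcal{N}_i\subseteq\cA_1\cup\cA_2$ for two sets $\cA_1,\cA_2\in\fA$ that do not contain $i$. The critical rate for Problem~\ref{prob:plain} is $h(\bA)$ for deterministic protocols and $h_\eta(\bA)$ for public-coin protocols. For private-coin protocols, it lies between $h_\eta(\bA)$ and $h_{2\eta}(\bA)\leq2h_\eta(\bA)$.
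\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:suff}. For the lower bounds, construct the fork around $i$ and draw two executions from $Q$. Since $i$ sends no messages, the rest of the network is unaffected by what $i$ receives.

Let node $i$ go through the history $\sH$. From step $J$ on, give it the primed messages of its neighbors in $\cA_2$, the unprimed messages of its other neighbors, and the unprimed trusted bits. Denote its estimate at step $J+d$ by $\hat{\bx}$. This is what happens when the unprimed execution is real and the nodes of $\cA_2$ simulate the primed one. Therefore $\E_Q\Vert\hat{\bx}-\bx[J+d]\Vert^\eta\leq C$.

Now let the primed execution be real. The nodes of $\cA_1$ simulate the unprimed one, and those in $\cA_1\setminus\cA_2$ send its messages to $i$. Let $S$ be the event that $\Sigma$ and $\Sigma'$ have the same trusted bits. On $S$, node $i$ has the same view as before, so $\E_Q[\Vert\hat{\bx}-\bx'[J+d]\Vert^\eta\mathbf{1}_S]\leq C$.

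It follows that $\E_Q[(1+\Vert\Delta(d)\Vert)^\eta\mathbf{1}_S]$ is bounded by a constant. Since $\pi(S)=1$, inequality \eqref{eqn:DV} gives \eqref{eqn:hyp} with $s=\eta$.

If the protocol is deterministic, apply the two attacks to each fixed pair of disturbance sequences in $S$. This gives $\Vert\Delta(d)\Vert\leq2C^{1/\eta}$ almost surely under $\pi$, so \eqref{eqn:hyp} holds for every $s$. Lemma~\ref{lem:fork} finishes the proof.
\end{proof}

The network in Example~\ref{ex:diamond} satisfies the hypotheses of both Theorem~\ref{thm:main} and Theorem~\ref{thm:plain}. We have not closed the gap for private coins in the latter.

\section{Conclusion}
We measured trust in bits per step and found the critical rate for fail-safe resilient estimation of a linear plant with bounded disturbances. The result applies to networks that have jointly detectable trusted sensors, survive the crash of any anticipated set, and contain an exposed node. The best use of the trusted channel is to transmit the modes above a threshold and to fingerprint the rest, and randomization is essential for any saving over the classical data rate.

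Several questions remain open. Our lower bounds use the disturbances to start a lie at an arbitrary time, so they do not settle the noise-free case. The exact private-coin rate without alarms is unknown. It would also be useful to approach the critical rate with efficient codes, and to treat trusted backbones whose links have individual capacities.

\begin{thebibliography}{99}
\bibitem{martins} S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, 2017.
\bibitem{mitraTAC} A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, 2018.
\bibitem{dolev} D.~Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol.~3, no.~1, 1982.
\bibitem{mitra_auto} A.~Mitra and S.~Sundaram, ``Byzantine-resilient distributed observers for LTI systems,'' \emph{Automatica}, vol.~108, 2019.
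\bibitem{source} A.~Mitra, F.~Ghawash, S.~Sundaram, and W.~Abbas, ``On the impacts of redundancy, diversity, and trust in resilient distributed state estimation,'' arXiv:2001.07056, 2020.
\bibitem{abbas} W.~Abbas, A.~Laszka, and X.~Koutsoukos, ``Improving network connectivity and robustness using trusted nodes with application to resilient consensus,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~4, 2018.
\bibitem{pajic} I.~Jovanov and M.~Pajic, ``Relaxing integrity requirements for attack-resilient cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~12, 2019.
\bibitem{tatikonda} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, 2004.
\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
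\bibitem{guruswami} V.~Guruswami, ``List decoding with side information,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2003.
\bibitem{franklin} M.~Franklin and R.~N. Wright, ``Secure communication in minimal connectivity models,'' \emph{J. Cryptology}, vol.~13, no.~1, 2000.
\bibitem{naor} M.~Naor, G.~Segev, and A.~Smith, ``Tight bounds for unconditional authentication protocols in the manual channel and shared key models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{gms} E.~N. Gilbert, F.~J. MacWilliams, and N.~J.~A. Sloane, ``Codes which detect deception,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~3, 1974.
\bibitem{fgos} M.~Franklin, R.~Gelles, R.~Ostrovsky, and L.~J. Schulman, ``Optimal coding for streaming authentication and interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.
\bibitem{sahai} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.
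\bibitem{wiese} M.~Wiese, T.~J. Oechtering, K.~H. Johansson, P.~Papadimitratos, H.~Sandberg, and M.~Skoglund, ``Secure estimation and zero-error secrecy capacity,'' arXiv:1612.05552, 2016.
\bibitem{mallick} A.~Mallick and I.~Chebolu, ``What information survives authenticated Byzantine communication?'' arXiv:2611.30473, 2026.
\bibitem{schulman} L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{sukhavasi} R.~T. Sukhavasi and B.~Hassibi, ``Linear time-invariant anytime codes for control over noisy channels,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~12, 2016.
\bibitem{ggl} O.~Goldreich, S.~Goldwasser, and N.~Linial, ``Fault-tolerant computation in the full information model,'' \emph{SIAM J. Comput.}, vol.~27, no.~2, 1998.
\end{thebibliography}

\end{document}
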